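\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\qedb}{\hfill$\blacksquare$}

\title{Totally Asynchronous Distributed Quadratic Programming without Diagonal Dominance, at Nearly Optimal Communication Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large quadratic programs are often divided among agents whose messages may be delayed without bound. The usual block gradient method tolerates such delays only under restrictions of diagonal dominance type. We show that these restrictions disappear when agents exchange and average whole copies of the decision vector. The resulting method solves every set-constrained positive definite quadratic program, on every strongly connected directed network, without timestamps or waiting. Each agent may choose any stepsize below $2/\|Q_{ii}\|$, a bound it computes from its own data. On a ring or a complete network of $N$ agents, the number of communication rounds is proportional to $N$ times the condition number, up to logarithms. We then prove that this cost is nearly unavoidable for fixed-point iterations whose messages estimate the solution. For every fixed condition number above one, messages must carry $\Omega(N)$ numbers, even if they are linearly compressed. If the updates are differentiable and use only local data, then $\Omega(N/\log^3N)$ rounds are needed, however long the messages are.
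\end{abstract}

\section{Introduction}

Problems in estimation, control and learning often reduce to quadratic programs (QPs) that are too large for one processor. A common remedy gives each of $N$ agents one block of variables and the matching rows of the Hessian $Q$. When links are congested or jammed, no bound on delays is available, and one wants convergence under the \emph{total asynchrony} of~\cite{BT}.

Ubl and Hale~\cite{UH19} studied this question for the \emph{own-block law}, in which an agent takes gradient steps in its own block and transmits only that block. Their main result states that this law converges for every $Q\succ0$ when the stepsizes are chosen independently from
\begin{equation}\label{eq:old}
\left(\frac{1-k_Q^{-1/2}}{\|Q\|},\ \frac{1+k_Q^{-1/2}}{\|Q\|}\right),
\end{equation}
where $k_Q$ is the condition number. That statement is too strong, as the example in Section~\ref{sec:example} shows, and their later version~\cite{UH20} assumes strict block diagonal dominance. A condition of this type is necessary for the own-block law~\cite{CM}, \cite[Sec.~6.3]{BT}, and dominance is still assumed for recent primal-dual and momentum methods~\cite{HH,PZH}. The spectral condition of~\cite{BD} avoids assuming it, but for dense problems requires $k_Q=1+O(N^{-1/2})$.

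A second line of work admits general objectives and concedes something else. It uses randomized updates with bounded delays~\cite{ADG,CaM}, stepsizes that depend on the delays~\cite{HY}, or a master node with random blocks that are independent of the delays~\cite{DEGAS}. The totally asynchronous consensus methods of~\cite{WLMJ} reach only approximate solutions. One can also simulate a synchronous method with round counters~\cite{Aw}, in which case agents wait for one another.

In this paper, we obtain the conclusion sought in~\cite{UH19}, for every $Q\succ0$, by changing what agents transmit. We also determine what this change must cost.
\begin{itemize}
\item Theorem~\ref{thm:main} proves exact linear convergence under total asynchrony when agents average whole copies of the decision vector. It allows all stepsizes $\gamma_i\in(0,2/\|Q_{ii}\|)$. This interval contains~\eqref{eq:old}, does not shrink with $k_Q$, and needs no global information.
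\item Theorems~\ref{thm:window} and~\ref{thm:sketch} show that the message length is of optimal order. Among laws that forward coordinates, it is optimal within a factor $2+o(1)$.
\item Theorem~\ref{thm:rounds} shows that the number of rounds has optimal dependence on $N$, up to logarithms.
\end{itemize}
The lower bounds concern the class of laws in Definition~\ref{def:law}. It contains the own-block law, its momentum variants and our method, but not protocols whose messages carry counters or problem data.

The update we analyze is not new. Combining averaging with block gradient steps goes back to~\cite{TBA}, and our formula is the one used for games by Bianchi and Grammatico~\cite{BG}. They assume synchrony, doubly stochastic weights and a small common stepsize. Without constraints, the block steps are paracontractions in the $Q$-norm, which relates the method to~\cite{EKN,MLM,FM}. Projected steps need not have this property. To our knowledge, the totally asynchronous guarantee, its rate and the three lower bounds are new. Our proofs borrow the choice of delays by sign patterns from~\cite{CM}, triangular truncation from analyses of cyclic methods~\cite{Os,SH}, and the gradual exposure of a Gaussian matrix from query lower bounds such as~\cite{BHSW}.

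Section~\ref{sec:background} states the problems, Section~\ref{sec:update} gives the update law, and Section~\ref{sec:conv} establishes its convergence. Sections~\ref{sec:length} and~\ref{sec:rounds} prove the lower bounds. Section~\ref{sec:discussion} draws consequences, Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion} concludes.

\section{Background and Problem Statement}\label{sec:background}

Let $N\ge2$. Agent $i\in[N]:=\{1,\dots,N\}$ is responsible for a block $x_i\in X_i\subset\R^{n_i}$ of a vector $x\in X:=X_1\times\dots\times X_N\subset\R^n$. The objective is
\[
f(x)=\tfrac12x^TQx+r^Tx .
\]
Our assumptions on the problem are those of~\cite{UH19}.

\begin{assumption}\label{as:X}
Each $X_i$ is nonempty, compact and convex.
\end{assumption}

\begin{assumption}\label{as:Q}
$Q$ is symmetric and positive definite.
\end{assumption}

Unmarked norms are Euclidean or spectral. We write $\mu$ and $L$ for the extreme eigenvalues of $Q$, so that $k_Q=L/\mu$, and $Q_{ii}$ for its $i$th diagonal block. The minimizer of $f$ on $X$ is $\hat x$, and $F:=f-f(\hat x)$. Agent $i$ knows $X_i$ and its own rows $Q^{[i]}$ and $r^{[i]}$, so it can evaluate $\nabla_if(x)=Q^{[i]}x+r^{[i]}$.

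\textit{Problem 1:} Find a totally asynchronous update law that converges to $\hat x$ under Assumptions~\ref{as:X} and~\ref{as:Q} alone. Only agent $i$ may take gradient steps in block $i$, and it must choose its stepsize from its own data.

\textit{Problem 2:} Determine how long the messages of such a law must be, and how many rounds of communication it needs.

\section{Block-Based Multi-Agent Update Law}\label{sec:update}

We use the model of~\cite[Sec.~6.1]{BT}. At time $k$, agent $i$ holds a vector $z^i(k)$, which we call its \emph{message}. A finite initial history $z^i(k)$, $-k_0\le k\le0$, represents the messages present at the start. Agent $i$ updates at the times in a set $K^i$, according to
\begin{equation}\label{eq:model}
z^i(k+1)=\Phi_i\big(z^1(\tau^i_1(k)),\dots,z^N(\tau^i_N(k))\big),\qquad -k_0\le\tau^i_j(k)\le k .
\end{equation}
At other times its message is unchanged.

\begin{assumption}\label{as:async}
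Each $K^i$ is infinite, and each $\tau^i_j(k)$ tends to infinity along $K^i$.
\end{assumption}

Messages may therefore be lost, duplicated, reordered and delayed without bound. Since elapsed time says nothing about progress, we count rounds as follows.

\begin{definition}
Initial messages have \emph{depth} $0$. The depth of a computed message is one plus the smallest depth among the arguments in~\eqref{eq:model}.
\end{definition}

The depth of $z^i(k)$ tends to infinity. Indeed, if all messages after some time have depth at least $s$, then eventually only these are read, and each agent's subsequent messages have depth at least $s+1$. With in-order delivery, depth is at least the number of completed communication cycles in the sense of~\cite{UH20}.

In our law, $z^i\in X$ estimates the whole of $\hat x$. Agent $i$ chooses a stepsize $\gamma_i$ and weights $w_{ij}\ge0$ with $\sum_jw_{ij}=1$. It needs to hear from agent $j$ only if $w_{ij}>0$.

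\textit{Algorithm 1:} Start from any initial messages in $X$. At each $k\in K^i$, agent $i$ computes
\[
v=\sum_{j=1}^Nw_{ij}\,z^j(\tau^i_j(k)),\qquad
z^i_j(k+1)=\begin{cases}\Pi_{X_i}\big[v_i-\gamma_i(Q^{[i]}v+r^{[i]})\big]& j=i,\\ v_j& j\ne i,\end{cases}
\]
where $\Pi_{X_i}$ is the Euclidean projection onto $X_i$.

\begin{assumption}\label{as:W}
The directed graph of $W=(w_{ij})$ is strongly connected.
\end{assumption}

No symmetry or balance of $W$ is required. Agents that are coupled through $Q$ need not communicate directly.

\section{Convergence of Asynchronous Optimization}\label{sec:conv}

Neither averaging nor a block step can increase the largest value of $F$ among the messages. The difficulty is to force a decrease, because a schedule may hand each agent a point at which its own block is already optimal. We show that disagreement among these points then makes the averaging decrease $F$.

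\subsection{Block Steps and Triangular Truncation}

Let $\Gamma=\mathrm{diag}(\gamma_1I_{n_1},\dots,\gamma_NI_{n_N})$ and define
\[
\sigma=\min_i\Big(\frac1{\gamma_i}-\frac{\|Q_{ii}\|}2\Big),\qquad
B=\max\{L,\|\Gamma^{-1}\|\},\qquad
\Lambda=\frac{B^2}{\mu\sigma},\qquad
\ell=1+\lceil\log_2N\rceil .
\]
A \emph{block projection} $P$ keeps some blocks of a vector and sets the others to zero. We put
\[
\Psi(x,P)=\langle\nabla f(x),P(x-\hat x)\rangle .
\]

\begin{lemma}\label{lem:step}
Let $z=v+d$ be the result of agent $i$'s projected step from $v\in X$. Let $P$ be a block projection, and let $P'$ keep the same blocks except for block $i$. Then
\begin{align}
F(z)&\le F(v)-\sigma\|d\|^2,\label{eq:descent}\\
\Psi(z,P)&\le\Psi(v,P')+\langle P(Q-\Gamma^{-1})d,\,z-\hat x\rangle.\label{eq:gap}
\end{align}
\end{lemma}

\textit{Proof:} The vector $d$ is supported on block $i$, and the projection satisfies
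\begin{equation}\label{eq:proj}
\langle\nabla_if(v)+d_i/\gamma_i,\ z_i-y\rangle\le0\qquad\text{for all }y\in X_i .
\end{equation}
Taking $y=v_i$ and expanding $f(v+d)$ gives~\eqref{eq:descent}. Since $P'd=0$,
\[
\Psi(z,P')-\Psi(v,P')=\langle P'(Q-\Gamma^{-1})d,\,z-\hat x\rangle .
\]
This proves~\eqref{eq:gap} when $P=P'$. Otherwise, \eqref{eq:proj} with $y=\hat x_i$ gives
\[
\Psi(z,P)-\Psi(z,P')=\langle\nabla_if(v)+Q_{ii}d_i,\,z_i-\hat x_i\rangle\le\langle(Q_{ii}-\gamma_i^{-1}I)d_i,\,z_i-\hat x_i\rangle ,
\]
and we add the last two displays. \qedb

The next lemma is the classical bound for triangular truncation.

\begin{lemma}\label{lem:trunc}
Split the rows of a matrix $A$ into $N$ possibly empty groups, and likewise its columns. Let $A'$ retain only the blocks $(a,b)$ with $a\ge b$, or only those with $a>b$. Then $\|A'\|\le\ell\|A\|$.
\end{lemma}

\textit{Proof:} Sort the pairs $a>b$ into $\lceil\log_2N\rceil$ classes by the highest binary digit in which $a-1$ and $b-1$ differ. The pairs $a=b$ form one more class. Each class consists of submatrices of $A$ on pairwise disjoint rows and columns, so it contributes a matrix of norm at most $\|A\|$. \qedb

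\subsection{Convergence Via Backward Random Walks}

The network enters the rate through the Markov chain $i_0,i_1,\dots$ with transition matrix $W$. This chain is only a device of the proof.

\begin{definition}
Positive integers $(T,R)$ form a \emph{covering pair at level $p$} if, from every starting agent, the following holds with probability at least $1-p$: for some $t\le T$, the list $i_0,\dots,i_{t-1}$ contains every agent at least once and at most $R$ times.
\end{definition}

By Assumption~\ref{as:W}, for each $p>0$ the pair $(T,T)$ qualifies when $T$ is large. The following theorem solves Problem~1.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:X}--\ref{as:W} hold, and let $\gamma_i\in(0,2/\|Q_{ii}\|)$ for all $i$. Then Algorithm~1 satisfies $z^i(k)\to\hat x$ for all $i$. If $(T,R)$ is a covering pair at level $1/(8\sqrt{k_Q})$, then every message $z$ of depth $s$ satisfies
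\begin{equation}\label{eq:rate}
\frac\mu2\|z-\hat x\|^2\le F(z)\le\Big(1-\frac1{25\,\ell^2R\Lambda}\Big)^{\lfloor s/T\rfloor}F_0 ,
\end{equation}
where $F_0$ is the largest value of $F$ on the initial messages.
\end{theorem}

\textit{Proof:} See the Appendix. \qedb

\section{Lower Bounds on Message Length}\label{sec:length}

We now turn to Problem~2. In this section and the next, $n_i=1$ and $X=[-1,1]^N$. We write $q_i^T$ for row $i$ of $Q$ and $e_i$ for the $i$th unit vector. For a bound $\kappa>1$ on the condition number, set
\[
\rho=\frac{\kappa-1}{\kappa+1}.
\]

\begin{definition}\label{def:law}
An \emph{estimate-sharing law} is an iteration~\eqref{eq:model}, together with matrices $C_i\in\R^{m_i\times N}$ that do not depend on $(Q,r)$, such that:
\begin{enumerate}
\item the first row of $C_i$ is $e_i^T$;
\item the map $\Phi_i$ depends on $r$ only through $r_i$;
\item for each instance, $(C_1\hat x,\dots,C_N\hat x)$ is a fixed point.
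\end{enumerate}
The law \emph{solves} $Q$ if the first entry of each $z^i(k)$ tends to $\hat x_i$ for every $r$, every schedule satisfying Assumption~\ref{as:async}, and every initial history whose messages have the form $C_jy$ with $y\in X$. Its \emph{mean length} is $\bar m=N^{-1}\sum_im_i$.
\end{definition}

The maps $\Phi_i$ may be nonlinear or discontinuous, and may depend on all of $Q$. The own-block law has $C_i=e_i^T$, momentum variants repeat this row, and Algorithm~1 has $C_i=I$.

All our hard instances have $r=0$ and $\hat x=0$. A point $y\in X$ with $q_i^Ty=0$ solves the instance $r=-Qy$, which agent $i$ cannot distinguish from $r=0$. Hence, when $r=0$,
\begin{equation}\label{eq:blind}
\Phi_i(C_1y,\dots,C_Ny)=C_iy\qquad\text{for all }y\in X\text{ with }q_i^Ty=0 .
\end{equation}

\begin{lemma}\label{lem:obstruct}
Let $Y\subset\R^N$ be finite and contain a nonzero point. Suppose that for all $i$ and all $y\in Y$ there is $y'\in Y$ with $C_iy'=C_iy$ and $q_i^Ty'=0$. Then the law does not solve $Q$.
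\end{lemma}

\textit{Proof:} Scale $Y$ into $X$, and let $y(k)$, $k>-|Y|$, run through $Y$ periodically. Use $z^j(k)=C_jy(k)$ as the initial history. At each time $k\ge0$, let agent $i$ take the point $y'$ associated with $i$ and $y(k+1)$, and read all messages from the latest time $\tau\le k$ with $y(\tau)=y'$. By~\eqref{eq:blind} and induction, $z^i(k+1)=C_iy(k+1)$. This run has bounded delays and does not converge to $0$. \qedb

\subsection{Messages That Forward Coordinates}

\begin{theorem}\label{thm:window}
Consider an estimate-sharing law in which every row of every $C_i$ is one of $e_1^T,\dots,e_N^T$.
\begin{enumerate}
\item[(a)] If it solves every $Q\succ0$, then $\bar m>(N-1)/2$.
\item[(b)] If it solves every $Q\succ0$ with $k_Q\le\kappa$, then $\bar m>(N+1)/2-512/\rho^2$.
\end{enumerate}
\end{theorem}

\textit{Proof:} Form a graph $\mathcal B$ on $[N]$ by joining two agents when neither transmits the other's coordinate. If $\mathcal B$ has $e$ edges, then
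\begin{equation}\label{eq:count}
N\bar m\ge N+\tbinom N2-e .
\end{equation}
Let $E$ be a symmetric matrix supported on the edges of $\mathcal B$. Let $\lambda$ be the largest eigenvalue of $(|E_{ij}|)$, with eigenvector $\omega\ge0$. We claim that the law does not solve $Q=\lambda I+E$ whenever this matrix is positive definite.

Take $Y=\{y:|y_j|=\omega_j\text{ for all }j\}$. Given $i$ and $y\in Y$, write $y_i=\epsilon\omega_i$ with $\epsilon=\pm1$. Put $y'_j=-\epsilon\,\mathrm{sign}(E_{ij})\,\omega_j$ when $E_{ij}\ne0$, and $y'_j=y_j$ otherwise. Agent $i$ transmits none of the altered coordinates, and $q_i^Ty'=\epsilon(\lambda\omega_i-\sum_j|E_{ij}|\omega_j)=0$. Lemma~\ref{lem:obstruct} proves the claim.

(a) Suppose $\mathcal B$ contains a cycle. Put $E_{ij}=1$ on one of its edges, $E_{ij}=-1$ on its other edges, and $E_{ij}=0$ elsewhere. Then $\lambda=2$, and
\[
y^T(2I+E)y=\sum_{\{i,j\}\text{ in the cycle}}(y_i+E_{ij}y_j)^2+2\sum_{j\text{ off the cycle}}y_j^2
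\]
vanishes only at $y=0$. By the claim, $\mathcal B$ must therefore be a forest. So $e\le N-1$, and~\eqref{eq:count} gives (a).

(b) Suppose $e\ge512N/\rho^2$. Let $D_i$ be the degrees in $\mathcal B$. Put $b_{ij}=\max\{D_i,D_j\}^{-1/2}$ on its edges and $b_{ij}=0$ elsewhere, so that $\sum_jb_{ij}^2\le1$. We have $\sum_{i,j}b_{ij}\sqrt{D_j}\ge e$, while the vectors $(1)_i$ and $(\sqrt{D_j})_j$ have norms $\sqrt N$ and $\sqrt{2e}$. The largest eigenvalue of $(b_{ij})$ thus satisfies
\[
\lambda\ge\sqrt{e/(2N)}\ge16/\rho .
\]

We use the following theorem~\cite[Cor.~1.6]{KLS}: for any finite family of vectors $u_a$, there are signs $\epsilon_a$ with
\[
\Big\|\sum_a\epsilon_au_au_a^T\Big\|\le4\Big\|\sum_a(u_au_a^T)^2\Big\|^{1/2}.
\]
Apply it with one vector $u=\sqrt{b_{ij}}(e_i+e_j)$ per edge. Since $(uu^T)^2\preceq4b_{ij}^2(e_ie_i^T+e_je_j^T)$, the signed sum has norm at most $8$. Deleting its diagonal gives a matrix $E$ with $|E_{ij}|=b_{ij}$ and $\|E\|\le16\le\rho\lambda$. Then $Q=\lambda I+E$ is positive definite with $k_Q\le\kappa$, contrary to the claim. Hence $e<512N/\rho^2$, and~\eqref{eq:count} gives (b). \qedb

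\subsection{Linearly Compressed Messages}

One might hope to replace forwarded coordinates by a few averages or other linear summaries. For fixed $\kappa$, this saves at most a constant factor.

\begin{theorem}\label{thm:sketch}
Let $\nu\ge4$ be a power of $4$ with $(\sqrt\nu+1)/(\sqrt\nu-1)\le\sqrt\kappa$, let $g=\kappa^{1/8}-1$, and let $N\ge\nu$. Every estimate-sharing law that solves all $Q\succ0$ with $k_Q\le\kappa$ has
\[
\bar m>1+\frac{g^2}{1+g^2}\cdot\frac{N-\nu+1}{\nu(\nu-1)} .
\]
\end{theorem}

\textit{Proof:} Suppose the inequality fails. We find $\nu$ agents, and a subspace on which each of their messages reveals only the sender's own coordinate.

For a set $\mathcal A$ of $\nu$ agents and $b\in\mathcal A$, let $\Pi_b$ be the orthogonal projection onto the sum of the row spaces of the $C_a$, $a\in\mathcal A\setminus\{b\}$. Put $\beta_b=\|\Pi_be_b\|^2$. Fix $\mathcal A'=\mathcal A\setminus\{b\}$. The projection has trace at most $\sum_{a\in\mathcal A'}m_a$ and fixes $e_a$ for $a\in\mathcal A'$. Hence the mean of $\beta_b$ over $b\notin\mathcal A'$ is at most $\sum_{a\in\mathcal A'}(m_a-1)/(N-\nu+1)$. Averaging over $\mathcal A$ yields a set with
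\[
\sum_{b\in\mathcal A}\beta_b\le\frac{\nu(\nu-1)(\bar m-1)}{N-\nu+1}\le\frac{g^2}{1+g^2}.
\]

Let $\phi_b=(e_b-\Pi_be_b)/(1-\beta_b)$. Its $b$th entry is $1$, its squared norm is $1/(1-\beta_b)$, and $C_a\phi_b=0$ for $a\in\mathcal A\setminus\{b\}$. List the agents of $\mathcal A$ first. The matrix with columns $\phi_b$ then has the form $\left[\begin{smallmatrix}I\\Z\end{smallmatrix}\right]$, where $\|Z\|^2\le\sum_b\beta_b/(1-\beta_b)\le g^2$.

Let $H$ be the $\nu\times\nu$ Kronecker power of $2I_4-\mathbf 1\mathbf 1^T$. It is symmetric, has entries $\pm1$ and unit diagonal, and satisfies $H^2=\nu I$. Define
\[
Q=\Theta^T\begin{bmatrix}I-H/\nu&0\\0&I\end{bmatrix}\Theta,\qquad
\Theta=\begin{bmatrix}I&0\\-Z&I\end{bmatrix}.
\]
Both $\Theta$ and $\Theta^{-1}$ have norm at most $1+g$. Thus $Q\succ0$ and $k_Q\le\sqrt\kappa(1+g)^4=\kappa$.

Take $Y=\{\sum_b\epsilon_b\phi_b:\epsilon\in\{\pm1\}^\nu\}$. For the point $y$ with signs $\epsilon$, we have $Qy=((I-H/\nu)\epsilon,\,0)$. For $i\notin\mathcal A$, the hypothesis of Lemma~\ref{lem:obstruct} therefore holds with $y'=y$. For $a\in\mathcal A$, let $y'$ have signs $\epsilon'_b=H_{ab}\epsilon_a$. Then $q_a^Ty'=0$ and $C_ay'=\epsilon_aC_a\phi_a=C_ay$. By Lemma~\ref{lem:obstruct}, the law does not solve $Q$. \qedb

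\section{Lower Bound on Communication Rounds}\label{sec:rounds}

Long messages are necessary for convergence, and we now show that they cannot make it fast. Call an estimate-sharing law \emph{local} if $\Phi_i$ depends on $(Q,r)$ only through $(q_i,r_i)$. Call it \emph{regular} if, for $r_i=0$, the map $\Phi_i$ is differentiable at the origin and its Jacobian there is a Borel function of $q_i$. Algorithm~1 with $\gamma_i=1/Q_{ii}$ has both properties.

\begin{theorem}\label{thm:rounds}
There is an absolute constant $c>0$ with the following property. Consider a local, regular estimate-sharing law for the instances with $k_Q\le\kappa$, with messages of any length, and an integer $s$ with
\[
1\le s\le c\,\rho^2N/\ln^3N .
\]
Then there is $Q\succ0$ with $k_Q\le\kappa$ such that, for $r=0$ and all small $\varepsilon>0$, some run satisfies both of the following:
\begin{enumerate}
\item every initial message has the form $C_jy$ with $\|y-\hat x\|\le\varepsilon$;
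\item a message of agent $1$ of depth $s$ has error at least $c\rho\varepsilon$ in its first entry.
\end{enumerate}
\end{theorem}

\textit{Proof:} Let $M_{ij}(q_i)$ be the Jacobian of $\Phi_i$ in its $j$th argument at the origin. By~\eqref{eq:blind}, $\Phi_i(0)=0$ and
\begin{equation}\label{eq:lin}
\sum_jM_{ij}C_jy=C_iy\qquad\text{whenever }q_i^Ty=0 .
\end{equation}
For rows that occur in no admissible $Q$, set $M_{ii}=I$ and $M_{ij}=0$ for $j\ne i$. Then~\eqref{eq:lin} holds for every row.

\emph{Step 1: a random instance.} We use two standard estimates~\cite[Cor.~4.4.8, Thm.~4.6.1]{Ve}, with an absolute constant $C\ge1$. A symmetric $k\times k$ matrix with zero diagonal and independent standard normal entries above it has norm at most $C(\sqrt k+t)$, except with probability $4e^{-t^2}$. The singular values of an $m\times k$ standard normal matrix, $m\ge k$, lie within $C(\sqrt k+t)$ of $\sqrt m$, except with probability $2e^{-t^2}$.

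Let $G$ be a symmetric $N\times N$ matrix with zero diagonal and independent $\mathcal N(0,1/N)$ entries above it. Denote its columns by $g_j$, and put
\[
\eta=\rho/(2C),\qquad Q=I+\eta G,\qquad \delta=\eta/(12\ell).
\]
Let $\mathcal G$ be the event that $\|G\|\le2C$ and that, for every set $S$ of $s+1$ agents, the Gram matrix of $\{e_j,g_j:j\in S\}$ is within $\delta$ of $I$ in norm. On $\mathcal G$ we have $Q\succ0$ and $k_Q\le\kappa$. The Gram matrix in question is
\[
\begin{bmatrix}I&G_{SS}\\G_{SS}&G_{SS}^2+G_{S^cS}^TG_{S^cS}\end{bmatrix}.
\]
Take $t^2=4(s+1)\ln N$ and a union bound over $S$. All these matrices are within $O(\sqrt{s\ln N/N})$ of $I$, except with probability $6N^{-3(s+1)}$. For small $c$, this distance is at most $\delta$, $N$ is large, and $2(s+1)\le N$. Hence
\begin{equation}\label{eq:good}
\Pr(\mathcal G^c)\le4e^{-N}+6N^{-3(s+1)}\le2^{-s-1}.
\end{equation}

\emph{Step 2: a false solution for each path.} A \emph{path} of length $t\le s$ is a sequence $\pi=(i_0,\dots,i_t)$ with $i_0=1$. Let $S(\pi)$ be its set of agents, and let $\pi j$ be its extension by $j$. Starting from $y_\emptyset=e_1$, define vectors $y_\pi$ as follows. If $j\in S(\pi)$, put $y_{\pi j}=y_\pi$. Otherwise, let $h$ be the component of $g_j$ orthogonal to
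\[
\mathcal V=\mathrm{span}\big(\{e_l,g_l:l\in S(\pi)\}\cup\{e_j\}\big).
\]
Almost surely $h\ne0$, and we put
\[
y_{\pi j}=y_\pi-\frac{q_j^Ty_\pi}{\eta\|h\|^2}\,h .
\]
By induction, $y_\pi\in\mathcal V$, its first entry is $1$, and $q_l^Ty_\pi=0$ for $l\in S(\pi)$. It depends only on the rows in $S(\pi)$.

Condition on those rows. Then $h$ is a centered Gaussian vector independent of the component of $g_j$ in $\mathcal V$, and the latter determines $q_j^Ty_\pi$. Consequently $y_{\pi j}-y_\pi$ has a symmetric conditional distribution.

\emph{Step 3: $\|y_\pi\|\le5/\eta$ on $\mathcal G$.} List the distinct agents of $\pi$ in order of appearance as $j_1,j_2,\dots$. Apply Gram--Schmidt to $e_{j_1},g_{j_1},e_{j_2},g_{j_2},\dots$, obtaining orthonormal vectors $o_1,o_2,\dots$ and an upper triangular factor $U$ with positive diagonal. On $\mathcal G$ we have $\|U^TU-I\|\le\delta$, so
\[
\|U-U^{-T}\|=\|U^{-T}(U^TU-I)\|\le2\delta .
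\]
The strictly upper triangular parts of $U$ and $U-U^{-T}$ agree, so by Lemma~\ref{lem:trunc} this part has norm at most $2\ell\delta$. The diagonal entries of $U$ lie between its extreme singular values, hence within $\delta$ of $1$. Thus $\|U-I\|\le3\ell\delta=\eta/4$.

By construction, $y_\pi=e_1+\sum_a\theta_ao_{2a}$ for some vector $\theta$. The equations $q_{j_b}^Ty_\pi=0$ read
\[
\sum_a\big(U_{2a,2b-1}+\eta U_{2a,2b}\big)\theta_a=-q_{j_b}^Te_1 .
\]
The coefficient matrix is within $(1+\eta)\eta/4\le\eta/2$ of $\eta I$. The right side has norm at most $\|Q\|\le2$. Therefore $\|\theta\|\le4/\eta$, which proves the bound.

\emph{Step 4: total influence of the paths.} For $\pi=(i_0,\dots,i_t)$, let $a_\pi$ be the first row of $M_{i_0i_1}\cdots M_{i_{t-1}i_t}$, the empty product being $I$. Define
\[
v_\pi=a_\pi C_{i_t}y_\pi,\qquad v^-_{\pi j}=a_{\pi j}C_jy_\pi .
\]
Then $v_{(1)}=1$, and~\eqref{eq:lin} gives $v_\pi=\sum_jv^-_{\pi j}$. By locality, $a_{\pi j}$ and $v^-_{\pi j}$ depend only on the rows in $S(\pi)$. Given these rows, $v_{\pi j}-v^-_{\pi j}$ is symmetric by Step~2.

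These quantities could be very large outside $\mathcal G$, so we cap them. Define weights $0\le u_\pi\le|v_\pi|$ by $u_{(1)}=1$ and
\[
u^-_{\pi j}=\frac{u_\pi|v^-_{\pi j}|}{\sum_l|v^-_{\pi l}|},\qquad
u_{\pi j}=\min\{|v_{\pi j}|,\,2u^-_{\pi j}\},
\]
with $0/0=0$. Then $\sum_ju^-_{\pi j}=u_\pi$ and $u^-_{\pi j}\le|v^-_{\pi j}|$. Also, $u^-_{\pi j}$ depends only on the rows in $S(\pi)$. For real $v,\xi$ and $0\le u\le|v|$,
\[
\min\{|v+\xi|,2u\}+\min\{|v-\xi|,2u\}\ge2u .
\]
Symmetry therefore gives $\E u_{\pi j}\ge\E u^-_{\pi j}$. It follows that the sum of the $u_\pi$ over paths of length $s$ has mean at least $1$, and it never exceeds $2^s$. By~\eqref{eq:good}, the event $\mathcal G^c$ contributes at most $1/2$ to this mean. So for some $G\in\mathcal G$,
\[
\sum_{\pi\text{ of length }s}|v_\pi|\ge\tfrac12 .
\]

\emph{Step 5: the run.} Fix this $G$. For each path $\pi$ of length $s$, give agent $i_s$ the initial message $\pm(\varepsilon\eta/5)C_{i_s}y_\pi$, with the sign of $v_\pi$. Step~3 gives the first assertion. Now treat the lengths $t=s-1,\dots,0$ in turn. For each path $\pi$ of length $t$, let agent $i_t$ update from the messages attached to $\pi1,\dots,\pi N$, and attach the result to $\pi$. The last message has depth $s$. By the chain rule, its first entry is
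\[
\frac{\varepsilon\eta}5\sum_{\pi\text{ of length }s}|v_\pi|+o(\varepsilon),
\]
which is at least $\varepsilon\eta/20$ for small $\varepsilon$. This finite run can be continued so as to satisfy Assumption~\ref{as:async}. \qedb

\section{Discussion of Results}\label{sec:discussion}

We first evaluate Theorem~\ref{thm:main} on two networks. The stepsize range below contains~\eqref{eq:old} when $k_Q\ge4$.

\begin{corollary}\label{cor:nets}
Let all $\gamma_i\in[1/(2L),3/(2L)]$ and let $\varepsilon\le1/2$. On a directed ring, $F\le\varepsilon F_0$ for all messages beyond depth
\[
O\big(k_QN\log^2N\,\log(1/\varepsilon)\big).
\]
For $w_{ij}=1/N$, the same holds with an extra factor $\log^2(Nk_Q)$.
\end{corollary}

\textit{Proof:} Here $B\le2L$ and $\sigma\ge L/6$, so $\Lambda\le24k_Q$. On the ring, $W$ is a cyclic permutation and $(N,1)$ is a covering pair. For uniform weights, put $\lambda=\ln(16N\sqrt{k_Q})$, $T=1+\lceil N\lambda\rceil$ and $R=\lceil e^2(\lambda+1)\rceil$. The draws $i_1,\dots,i_{T-1}$ miss a given agent with probability at most $e^{-\lambda}$. They hit it $R$ or more times with probability at most $(e(\lambda+1)/R)^R\le e^{-\lambda}$. A union bound shows that $(T,R)$ is a covering pair at the required level. \qedb

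Up to logarithms, these estimates are exact for Algorithm~1. Take $Q=\mathrm{diag}(\mu,L,\dots,L)$ with $k_Q\ge2$, $r=0$ and $\gamma_i=1/L$, and run synchronously from $e_1$. On the ring, the error is multiplied by $1-1/k_Q$ every $N$ rounds. With uniform weights, the mean error is multiplied by $1-1/(k_QN)$ in each round.

For fixed $\kappa>1$, Corollary~\ref{cor:nets} and Theorems~\ref{thm:sketch} and~\ref{thm:rounds} answer Problem~2 for local, regular estimate-sharing laws. Messages of length $\Theta(N)$ are necessary and sufficient. So are $N$ rounds, up to logarithms, for reducing the error by a large constant factor.

The dependence on $\rho$ in the lower bounds is needed. If $\rho<N^{-1/2}$ and $\gamma=2/(L+\mu)$, then $\|I-\gamma Q\|_\infty\le\sqrt N\rho<1$, and the own-block law converges (compare~\cite{BD}). By Theorem~\ref{thm:window}(b), the number of coordinates that must be forwarded thus rises from $1$ to more than $N/4$ as $\rho\sqrt N$ increases from below $1$ to $46$.

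Independent regularizations, the second theme of~\cite{UH19}, need no further argument.

\begin{corollary}
Let agent $i$ add $\frac{\alpha_i}2\|x_i\|^2$ to $f$, with any $\alpha_i\ge0$, and choose $0<\gamma_i<2/(\|Q_{ii}\|+\alpha_i)$. Then Theorem~\ref{thm:main} holds for the regularized problem, and no agent needs to know another's $\alpha_j$ or $\gamma_j$.
\end{corollary}

Convergence in value does not even require definiteness.

\begin{corollary}
If Assumption~\ref{as:Q} is weakened to $Q=Q^T\succeq0$ in Theorem~\ref{thm:main}, then $f(z^i(k))\to\min_Xf$ for all $i$.
\end{corollary}

\textit{Proof:} Fix any minimizer $\hat x$ and any $p>0$. Inequality~\eqref{eq:key} in the Appendix uses only $Q\succeq0$. In it, $V\le\mathrm{diam}\,X$, and $\Psi$ is bounded on $X$ by a constant $c_1$. Taking $F(z_0)\to M_{s+T}$ gives
\[
M_{s+T}\le c_1p+c_2\sqrt{M_s-M_{s+T}},
\]
with $c_2$ independent of $s$. The sequence $M_s$ is nonincreasing and nonnegative, so its limit is at most $c_1p$. Let $p\to0$. \qedb

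Finally, model~\eqref{eq:model} lets an agent read an old message of its own, whereas in~\cite{UH19} an agent's own state is always current. This only strengthens Theorem~\ref{thm:main}. The lower bounds carry over in the following forms.

For Theorems~\ref{thm:window} and~\ref{thm:sketch}, allow arbitrary private memory, but suppose that agents do not wait. By this we mean that, for $r=0$, each $y\in X$ with $q_i^Ty=0$ and each $\varepsilon>0$, there is $\delta>0$ with this property: from any internal state, if the incoming messages stay frozen within $\delta$ of the $C_jy$, then agent $i$'s message eventually stays within $\varepsilon$ of $C_iy$. Take $Y$ and the initial history from Lemma~\ref{lem:obstruct}. By induction on $s$, for every $\varepsilon>0$ some finite run contains messages of depth at least $s$ within $\varepsilon$ of every $C_iy$, $y\in Y$. The inductive step freezes agent $i$'s inputs near the $C_jy'$. Hence, with short messages, no error bound that tends to zero with depth can hold.

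For Theorem~\ref{thm:rounds}, consider a linear law in which each $M_{ii}$ has spectral radius below one. Repeated updates with frozen inputs implement, to any accuracy, the law with coefficients $(I-M_{ii})^{-1}M_{ij}$, $j\ne i$. This law is local, satisfies~\eqref{eq:lin} and never reads an agent's own messages, so the same proof applies.

\section{Example}\label{sec:example}

Let $N=4$, $X=[-2,2]^4$, $r=0$ and $Q=2I-\frac14\mathbf 1\mathbf 1^T$. Then $\|Q\|=k_Q=2$, and the interval~\eqref{eq:old} is approximately $(0.146,0.854)$.

Run the own-block law with all stepsizes equal to $0.8$ and every transmission delayed by one step. Suppose each agent starts at $1$ and holds the value $-1$ for the others. Its partial derivative is $\frac74+\frac34=\frac52$, so it moves to $-1$ just as the values $1$ arrive. Thus $x_i(k)=(-1)^k$ for all $k$, contrary to~\cite[Thm.~3]{UH19}. The step that fails is the norm comparison in~\cite[Lemma~1]{UH19}: the matrix $I-0.8Q$ has spectral norm $0.6$ but induced maximum norm $1$.

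On the same instance, Algorithm~1 converges under every admissible schedule, for all stepsizes in $(0,8/7)$.

\section{Conclusion}\label{sec:conclusion}

Averaging whole copies makes block gradient descent converge under total asynchrony for every positive definite QP, with stepsizes chosen from local data. Within the classes of laws considered, its message length and its number of rounds have nearly optimal dependence on $N$. We have not determined the best dependence on $k_Q$ over all such laws. It also remains open whether similar lower bounds hold for linear iterations whose messages depend on the problem data.

\section*{Appendix}

\textit{Proof of Theorem~\ref{thm:main}:} All messages lie in $X$. Let $M_s$ be the supremum of $F$ over messages of depth at least $s$. By convexity and~\eqref{eq:descent}, $M_0=F_0$. Fix a message $z_0$ of depth at least $s+T$, and put $\Delta=M_s-F(z_0)\ge0$. We will show that
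\begin{equation}\label{eq:goal}
\Delta\ge\frac{M_s}{25\,\ell^2R\Lambda}.
\end{equation}
Steps 1--3 use only $Q\succeq0$ and a covering pair at an arbitrary level $p$.

\emph{Step 1: a backward walk.} Let $i_0$ be the agent that computed $z_0$. Suppose $t<T$ and that $z_t$ is a message of agent $i_t$ of depth at least $s+T-t$. It was computed as $z_t=v_t+d_t$, where $v_t$ is an average and $d_t$ is supported on block $i_t$. Choose $i_{t+1}=j$ with probability $w_{i_tj}$, and let $z_{t+1}$ be the message of agent $j$ used in that average.

The schedule is fixed, so $(i_t)$ is the Markov chain with matrix $W$. Let $\mathcal F_t$ be generated by $i_0,\dots,i_t$. The increments $\xi_t=z_{t+1}-v_t$ satisfy $\E[\xi_t|\mathcal F_t]=0$. Every $z_t$ with $t\le T$ satisfies $F(z_t)\le M_s$.

Let $P_t$ keep the blocks not among $i_0,\dots,i_{t-1}$. Then $P_0=I$, and $P_{t+1}$ is $\mathcal F_t$-measurable. Let $\zeta$ be the first $t$ at which $t=T$, or $P_t=0$, or $i_t$ already occurs $R$ times among $i_0,\dots,i_{t-1}$. This is a stopping time, and no agent occurs more than $R$ times before it. By the definition of a covering pair, $\Pr(P_\zeta\ne0)\le p$. All sums over $t$ below run over $0\le t<\zeta$.

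\emph{Step 2: two telescoping sums.} Since $F$ and $\Psi(\cdot,P)$ are quadratic,
\begin{align*}
F(v_t)&=\E\big[F(z_{t+1})-\tfrac12\xi_t^TQ\xi_t\,\big|\,\mathcal F_t\big],\\
\Psi(v_t,P_{t+1})&=\E\big[\Psi(z_{t+1},P_{t+1})-\langle Q\xi_t,P_{t+1}\xi_t\rangle\,\big|\,\mathcal F_t\big].
\end{align*}
Combine the first identity with~\eqref{eq:descent} and sum up to $\zeta$. This gives
\begin{equation}\label{eq:dissip}
\E\sum_t\big(\sigma\|d_t\|^2+\tfrac12\xi_t^TQ\xi_t\big)\le\E F(z_\zeta)-F(z_0)\le\Delta .
\end{equation}
Write $\tilde Q=Q-\Gamma^{-1}$. Convexity gives $F(z_0)\le\Psi(z_0,I)$, so the second identity and~\eqref{eq:gap} give
\begin{equation}\label{eq:tele}
F(z_0)\le\E\Psi(z_\zeta,P_\zeta)+\E\sum_t\langle P_t\tilde Qd_t,\,z_t-\hat x\rangle-\E\sum_t\langle Q\xi_t,P_{t+1}\xi_t\rangle .
\end{equation}

\emph{Step 3: bounding the two sums.} Define
\[
y=z_0+\sum_tP_{t+1}\xi_t,\qquad V^2=\E\|y-\hat x\|^2 .
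\]
Block $j$ of $y$ is block $j$ of $z_t$ at the first visit to $j$, or at time $\zeta$ if that comes earlier. In particular $y\in X$. By orthogonality of martingale increments,
\begin{equation}\label{eq:V}
V^2=\|z_0-\hat x\|^2+\E\sum_t\|P_{t+1}\xi_t\|^2 .
\end{equation}
For $u<t$ we have $P_td_u=0$, $P_tP_{u+1}=P_t$ and $z_{u+1}=z_u-d_u+\xi_u$. Hence $P_tz_t=P_t\E[y|\mathcal F_t]$ on $\{t<\zeta\}$, and so
\[
\E\sum_t\langle P_t\tilde Qd_t,\,z_t-\hat x\rangle=\E\Big\langle\sum_tP_t\tilde Qd_t,\ y-\hat x\Big\rangle .
\]

Fix an outcome of the walk. Let $J$ map a list of blocks, one of type $i_t$ for each $t<\zeta$, to their sum in $\R^n$. Then $\|J\|\le\sqrt R$. Also $\|\tilde Q\|\le B$, because $\tilde Q$ is a difference of positive semidefinite matrices of norm at most $B$. Group the rows of $\tilde QJ$ by agent, in order of first visit, with unvisited agents last. Put the columns for time $t$ in group $1+|\{i_0,\dots,i_{t-1}\}|$, which is at most $N$. Then $P_t$ keeps exactly the row groups whose index is at least that of the column group. Lemma~\ref{lem:trunc} gives
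\[
\Big\|\sum_tP_t\tilde Qd_t\Big\|^2\le\ell^2B^2R\sum_t\|d_t\|^2 .
\]
By Cauchy--Schwarz and~\eqref{eq:dissip}, the first sum in~\eqref{eq:tele} has expectation at most $\ell BV\sqrt{R\Delta/\sigma}$.

Next, $\|Q\xi_t\|^2\le L\,\xi_t^TQ\xi_t$. By~\eqref{eq:dissip} and~\eqref{eq:V}, the expectation of the second sum has absolute value at most $V\sqrt{2L\Delta}$. Since $\sigma\le B$, we have $L\le B\le B^2/\sigma$. Therefore
\begin{equation}\label{eq:key}
F(z_0)\le\E\Psi(z_\zeta,P_\zeta)+(1+\sqrt2)\,\ell BV\sqrt{R\Delta/\sigma}.
\end{equation}

\emph{Step 4: using definiteness.} Let $x\in X$ and $\chi=x-\hat x$. Because $X$ is a product, optimality of $\hat x$ gives $\langle\nabla_jf(\hat x),\chi_j\rangle\ge0$ for each block $j$. Moreover $F(x)=\langle\nabla f(\hat x),\chi\rangle+\frac12\chi^TQ\chi$. Thus $F(x)\ge\frac\mu2\|\chi\|^2$, which is the first inequality in~\eqref{eq:rate}. For every block projection $P$,
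\[
\Psi(x,P)\le\langle\nabla f(\hat x),\chi\rangle+\|Q\chi\|\,\|\chi\|\le\langle\nabla f(\hat x),\chi\rangle+\sqrt{k_Q}\,\chi^TQ\chi\le2\sqrt{k_Q}\,F(x).
\]
With $p=1/(8\sqrt{k_Q})$, it follows that $\E\Psi(z_\zeta,P_\zeta)\le M_s/4$. By~\eqref{eq:dissip} and~\eqref{eq:V},
\[
V^2\le\frac2\mu\big(F(z_0)+\Delta\big)=\frac{2M_s}\mu .
\]

If $M_s=0$, then~\eqref{eq:goal} is trivial. Otherwise put $\theta=\ell^2R\Lambda\Delta/M_s$. As $\Lambda\ge1$, we have $\Delta/M_s\le\theta$. Substituting $F(z_0)=M_s-\Delta$ into~\eqref{eq:key} and dividing by $M_s$ gives
\[
\tfrac34\le\theta+(2+\sqrt2)\sqrt\theta .
\]
The right side is increasing in $\theta$ and is below $0.73$ at $\theta=1/25$. This proves~\eqref{eq:goal}. Taking the supremum over $z_0$ yields
\[
M_{s+T}\le\Big(1-\frac1{25\,\ell^2R\Lambda}\Big)M_s ,
\]
and~\eqref{eq:rate} follows by induction. Since the depth of $z^i(k)$ tends to infinity, $z^i(k)\to\hat x$. \qedb

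\begin{thebibliography}{99}
\bibitem{BT} D. P. Bertsekas and J. N. Tsitsiklis, \emph{Parallel and Distributed Computation: Numerical Methods}. Prentice Hall, 1989.
\bibitem{UH19} M. Ubl and M. T. Hale, ``Totally asynchronous distributed quadratic programming with independent stepsizes and regularizations,'' arXiv:1903.08618, 2019.
\bibitem{UH20} M. Ubl and M. T. Hale, ``Totally asynchronous large-scale quadratic programming: Regularization, convergence rates, and parameter selection,'' arXiv:2006.09144, 2020.
\bibitem{CM} D. Chazan and W. Miranker, ``Chaotic relaxation,'' \emph{Linear Algebra Appl.}, vol. 2, 1969.
\bibitem{HH} K. Hendrickson and M. Hale, ``Totally asynchronous primal-dual convex optimization in blocks,'' arXiv:2107.10338, 2021.
\bibitem{PZH} E. Pond, Y. Zhao, and M. Hale, ``A distributed asynchronous generalized momentum algorithm without delay bounds,'' arXiv:2508.08218, 2025.
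\bibitem{BD} A. Bernstein and E. Dall'Anese, ``Asynchronous and distributed tracking of time-varying fixed points,'' arXiv:1804.09768, 2018.
\bibitem{ADG} H. Avron, A. Druinsky, and A. Gupta, ``Revisiting asynchronous linear solvers: Provable convergence rate through randomization,'' arXiv:1304.6475, 2013.
\bibitem{CaM} E. Carson and Y. Ma, ``Asynchronous Jacobi and randomized Gauss--Seidel methods in shared and distributed memory: A unified convergence-rate analysis,'' arXiv:2609.15605, 2026.
\bibitem{HY} R. Hannah and W. Yin, ``On unbounded delays in asynchronous parallel fixed-point algorithms,'' arXiv:1609.04746, 2016.
\bibitem{DEGAS} X. Wu, C. Liu, S. Magn\'usson, and M. Johansson, ``Delay-agnostic asynchronous coordinate update algorithm,'' in \emph{Proc. ICML}, 2023.
\bibitem{WLMJ} X. Wu, C. Liu, S. Magn\'usson, and M. Johansson, ``Asynchronous distributed optimization with delay-free parameters,'' arXiv:2312.06508, 2023.
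\bibitem{Aw} B. Awerbuch, ``Complexity of network synchronization,'' \emph{J. ACM}, vol. 32, 1985.
\bibitem{TBA} J. N. Tsitsiklis, D. P. Bertsekas, and M. Athans, ``Distributed asynchronous deterministic and stochastic gradient optimization algorithms,'' \emph{IEEE Trans. Autom. Control}, vol. 31, 1986.
\bibitem{BG} M. Bianchi and S. Grammatico, ``Fully distributed Nash equilibrium seeking over time-varying communication networks with linear convergence rate,'' arXiv:2003.10871, 2020.
\bibitem{EKN} L. Elsner, I. Koltracht, and M. Neumann, ``Convergence of sequential and asynchronous nonlinear paracontractions,'' \emph{Numer. Math.}, vol. 62, 1992.
\bibitem{MLM} S. Mou, J. Liu, and A. S. Morse, ``A distributed algorithm for solving a linear algebraic equation,'' arXiv:1503.00808, 2015.
\bibitem{FM} D. Fullmer and A. S. Morse, ``A distributed algorithm for computing a common fixed point of a finite family of paracontractions,'' arXiv:1703.05233, 2017.
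\bibitem{Os} P. Oswald, ``On the convergence rate of SOR: A worst case estimate,'' \emph{Computing}, vol. 52, 1994.
\bibitem{SH} R. Sun and M. Hong, ``Improved iteration complexity bounds of cyclic block coordinate descent for convex problems,'' in \emph{Proc. NeurIPS}, 2015.
\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, ``The gradient complexity of linear regression,'' in \emph{Proc. COLT}, 2020.
\bibitem{KLS} R. Kyng, K. Luh, and Z. Song, ``Four deviations suffice for rank 1 matrices,'' \emph{Adv. Math.}, vol. 375, 2020; arXiv:1901.06731.
\bibitem{Ve} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
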